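# Rate Optimal Confidence Intervals for Regression with Missing Covariates when the Precision Matrix Cannot Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider high-dimensional linear regression in which each covariate is observed with probability $\rho$. Existing de-biased intervals for a coefficient $\beta_j^*$ in this model rely on estimating the precision matrix $\Sigma^{-1}$, which is assumed to be sparse. We ask whether the population equation $\Sigma\theta=e_j$ can be solved accurately from incomplete data even when its solution cannot be estimated. It can. For every well-conditioned sub-Gaussian design, a polynomial-time procedure attains $\|\Sigma\hat\theta-e_j\|_\infty\lesssim\sqrt{\log p/(\rho^2n)}$, and this rate is optimal. We use the procedure to determine the minimax length of a confidence interval. Let $k$ be the *smaller* of the sparsities of $\beta^*$ and $\Sigma^{-1}e_j$; the other vector may be fully dense. For noise level $\sigma$ and $\|\beta^*\|_2\le M$, and over a broad range of parameters, the minimax length is of order
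$$\Big(\frac{\sigma}{\sqrt\rho}+\frac M\rho\Big)\Big(\frac1{\sqrt n}+\frac{k\log p}{\rho n}\Big).$$
Sparsity of the precision matrix can therefore be dropped without changing the rate for sparse regression. It cannot be dropped without changing the constant. Over dense designs with condition number $\kappa$, the worst-case ratio of the best length at $\beta^*=0$ to the oracle length is of order $\sqrt{1+(1-\rho)\kappa}$. This cost vanishes when no data are missing.

## 1 Introduction

Confidence intervals in high-dimensional regression are usually built by correcting a regularized estimate in a direction that approximately inverts the design covariance. When the design is fully observed, it is enough to invert the *sample* covariance approximately. One can then condition on the design, and the regression noise remains independent of the chosen direction [16].

This argument is not available when covariates are missing. The missingness pattern contributes to the error of the estimating equations, and it also determines the estimated covariance matrix. Wang, Wang, Balakrishnan and Singh [25] handle this dependence by assuming that $\Sigma^{-1}$ is sparse and has bounded $\ell_1$ operator norm, so that their de-biasing matrix converges to it. They leave open how far this assumption can be weakened.

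We approach the problem through a question that does not appear to have been studied. *Can one find, from incomplete data, a vector that satisfies the de-biasing constraint for the unknown population covariance, with no structure on its inverse?* Such a vector would remove the bias on any fresh sample. We answer the question affirmatively, and then determine what the sparsity of $\Sigma^{-1}$ contributes to inference, in the rate and in the constant.

### 1.1 Preliminaries

We have $n$ i.i.d. rows from the model
$$y_i=\langle X_i,\beta^*\rangle+\varepsilon_i,\qquad X_i\in\mathbb R^p,\qquad \mathbb EX_iX_i^\top=\Sigma,\qquad \varepsilon_i\sim N(0,\sigma^2).$$
The response is always observed. The entry $X_{ia}$ is observed when $R_{ia}=1$, where $R_{ia}\sim\mathrm{Bernoulli}(\rho_a)$. Put $\rho=\min_a\rho_a$, and define
$$Z_{ia}=\frac{R_{ia}X_{ia}}{\rho_a},\qquad (A_i)_{aa'}=\begin{cases}Z_{ia}Z_{ia'},&a\ne a',\\ \rho_aZ_{ia}^2,&a=a'.\end{cases}$$
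These quantities are observable, and $\mathbb EA_i=\Sigma$ and $\mathbb EZ_iy_i=\Sigma\beta^*$.

Fix a coordinate $j$ and let $\theta^*=\Sigma^{-1}e_j$. Let $s,b_0\in\{1,\dots,p\}$ be upper bounds on $\|\beta^*\|_0$ and $\|\theta^*\|_0$, and let $M\ge\|\beta^*\|_2$. Our rates involve
$$k=\min\{s,b_0\},\qquad \tau=\frac\sigma{\sqrt\rho}+\frac M\rho .$$

### 1.2 Related work

Sparse estimation with missing covariates is studied in [22, 19, 25, 9]. Risebrow and Berrett [21] prove the lower bound for estimation that was conjectured in [25]. For inference, the closest works are [25] and Belloni, Chernozhukov and Kaul [2]. Both estimate two sparse objects: the regression vector, and either the precision matrix or an equivalent auxiliary regression. Xue, Ma and Li [26] treat blockwise missingness by imputation.

For complete data, one sparse vector is known to suffice. Javanmard and Montanari [16] and Cai and Guo [7] allow a dense precision matrix. Bradic, Fan and Zhu [5] allow a dense regression vector. The smaller of the two sparsities appears in [17, 1], and Bradic, Chernozhukov, Newey and Zhu [4] give a sharp analogue under approximate sparsity. Gu, Yin, Cai and Fan [11] study semiparametric problems in which one nuisance function cannot be estimated consistently. These constructions all use fully observed covariates. Online de-biasing [10] uses predictable directions to handle adaptively collected data, but imposes an $\ell_1$ constraint on them.

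Our procedure borrows two ideas. The first is Blackwell's approachability [3], in its potential-based form [8], with the hyperbolic cosine potential of [23]. The second is the post-processing of a predictor to make its residual nearly uncorrelated with a family of test functions. This is called multiaccuracy [13, 18], and online versions appear in [12]. The step specific to our problem is a penalized line search. It works with an indefinite covariance estimate, preserves the $\ell_1$ rate of a sparse initial estimate, and gives the optimal dependence on $\rho$.

Our lower bounds use Gaussian mixtures as in [20, 7]. They also use the observation in [25] that a correlation between two covariates can be hidden in every row where either one is missing.

### 1.3 Outline

Section 2 introduces the procedure, bounds its population residual (Theorem 1), and shows that the bound is optimal (Theorem 2). Section 3 constructs confidence intervals (Theorem 3), finds their minimax length (Theorem 4), and quantifies the cost of a dense precision matrix (Theorem 5). Section 4 discusses limitations. The proofs are in Section 5, with technical lemmas proved in the Appendix.

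### 1.4 Notation

We write $\|u\|_\Sigma^2=u^\top\Sigma u$ and $x_+=\max\{x,0\}$, and we assume $p\ge3$. Total variation distance is denoted by $\mathrm{TV}$. The positive constants $c,C,C_1,\dots$ depend only on the parameters $\sigma_x$ and $\lambda$ of Section 2.2. All other parameters may vary with $n$ unless stated otherwise.

## 2 Rate-optimal solution of the population equations

### 2.1 The balanced Dantzig selector

We treat two linear systems together. Each has the form $\Sigma u^*=\mathbb Ef_i$ with $\|u^*\|_2\le B$. Here $\lambda$ is a lower bound on $\lambda_{\min}(\Sigma)$.

| System | $u^*$ | $f_i$ | $B$ |
|---|---|---|---|
| Regression | $\beta^*$ | $Z_iy_i$ | $M+\sigma\sqrt\rho=\rho\tau$ |
| Precision | $\theta^*$ | $e_j$ | $1/\lambda$ |

Take three disjoint folds of $m\le n/4$ rows each. Write $\bar A^{(1)},\bar f^{(1)}$ and $\bar A^{(2)},\bar f^{(2)}$ for the averages over the first two folds. For a sufficiently large constant $L=L(\sigma_x,\lambda)$, set
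$$\nu=\sqrt{\frac{\log p}{\rho^2m}},\qquad \mu=LB\nu,\qquad \eta=\frac{\log p}{m\mu}.$$

**Start.** The *Dantzig start* is the modified Dantzig selector of [6, 25] with an added norm constraint:
$$u^0\in\operatorname{argmin}\big\{\|u\|_1:\ \|\bar f^{(1)}-\bar A^{(1)}u\|_\infty\le\mu,\ \|u\|_2\le B\big\}.$$
If the program is infeasible, put $u^0=0$. We also consider the *zero start*, $u^0=0$.

**Line search.** From the second fold, form $Q=\bar A^{(2)}$ and $\hat\xi=\bar f^{(2)}-Qu^0$. For $w\in\mathbb R^p$ define
$$\delta(w)=\frac{(\hat\xi^\top w-\mu\|w\|_1)_+}{w^\top Qw}\,w,$$
with $\delta(w)=0$ if $w^\top Qw\le0$. When the denominator is positive, $\delta(w)$ minimizes $\frac12\delta^\top Q\delta-\hat\xi^\top\delta+\mu\|\delta\|_1$ along the ray through $w$.

**Balancing.** Index the third fold by $t=1,\dots,m$. Starting from $S_0=0$, compute
$$w_t=\sinh(\eta S_{t-1}),\qquad u_t=u^0+\delta(w_t),\qquad S_t=S_{t-1}+f_t-A_tu_t,$$
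where $\sinh$ acts coordinatewise. The output is $\hat u=m^{-1}\sum_tu_t$.

The vector $S_t$ accumulates residuals, each evaluated on a row that the current iterate has not seen. The next iterate moves against the largest accumulated residuals. We denote the outputs for the two systems by $\hat\beta$ and $\hat\theta$.

### 2.2 Assumptions

- **(A1) Gaussian noise.** The errors are independent of the design, and $\sigma>0$ is known.
- **(A2) Sub-Gaussian design.** For all $u$, $\mathbb Ee^{u^\top X_i}\le e^{\sigma_x^2\|u\|_2^2/2}$, and $\lambda_{\min}(\Sigma)\ge\lambda>0$. The constants $\sigma_x$ and $\lambda$ are known.
- **(A3) Missing completely at random.** The $R_{ia}$ are independent of each other and of $(X,\varepsilon)$. The rates $\rho_a>0$ are known.
- **(A4) Bounded signal.** $\|\beta^*\|_2\le M$ for a known $M$.

These assumptions are in force throughout. None of them involves sparsity. Note that (A2) implies $\lambda_{\max}(\Sigma)\le\sigma_x^2$.

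### 2.3 Rates of convergence and minimax lower bounds

**Theorem 1.** *Suppose $\nu\le1$. For either system and either start, with probability at least $1-Cp^{-2}$,*
$$\|\Sigma(\hat u-u^*)\|_\infty\le11\mu \tag{1}$$
*and*
$$\|\hat u-u^*\|_\Sigma^2+\|\hat u-u^0\|_\Sigma^2+\mu\|\hat u-u^0\|_1\le\|u^0-u^*\|_\Sigma^2. \tag{2}$$
*In particular $\|\hat u\|_2\le CB$. For the Dantzig start, with $\ell=\|u^*\|_0$, we also have on this event*
$$\|\hat u-u^*\|_2\le CB\nu\sqrt\ell,\qquad\|\hat u-u^*\|_1\le CB\nu\ell. \tag{3}$$

**Remarks.**

1. With $m\asymp n$, (1) gives $\|\Sigma\hat\theta-e_j\|_\infty\lesssim\sqrt{\log p/(\rho^2n)}$. This is the rate for estimating the entries of $\Sigma$ itself.
2. For a solution of the sample constraint, the usual bound on the population residual is of order $\nu\|\hat\theta\|_1$. That bound is uninformative once $\|\hat\theta\|_1$ reaches order $1/\nu$. No $\ell_1$ norm appears in (1).
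3. The same estimator satisfies (1) for every $u^*$, and has the usual sparse rates (3) when $u^*$ is sparse. It does not use $\ell$.

**Theorem 2.** *Let all observation rates equal $\rho$. Suppose $\log p\le\rho^2n$ and $p$ exceeds an absolute constant. Then, over Gaussian designs with spectrum in $[1/2,3/2]$ and $\beta^*=0$,*
$$\inf_{\tilde\theta}\sup_\Sigma\ \mathbb P\Big(\|\Sigma\tilde\theta-e_j\|_\infty>\frac1{16}\sqrt{\frac{\log p}{\rho^2n}}\Big)\ge\frac13 .$$

## 3 Confidence intervals for regression coefficients

### 3.1 The de-biased estimator

Compute $\hat\beta$ and $\hat\theta$ with Dantzig starts. Let $\mathcal F$ be the $\sigma$-field generated by the three folds. On the remaining $N=n-3m$ rows, define
$$\psi_i=\hat\beta_j+\hat\theta^\top(Z_iy_i-A_i\hat\beta),\qquad \hat\beta_j^u=\frac1N\sum_i\psi_i,\qquad \hat V=\frac1N\sum_i(\psi_i-\hat\beta^u_j)^2 .$$
Let $V=\operatorname{Var}(\psi_i\mid\mathcal F)$.

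**Theorem 3.** *(a) If $\nu\le1$, then with probability at least $1-Cp^{-2}$,*
$$\big|\mathbb E[\hat\beta^u_j\mid\mathcal F]-\beta_j^*\big|\le C\tau\frac{k\log p}{\rho m}\qquad\text{and}\qquad V\le C\tau^2 .$$

*(b) Suppose $p\to\infty$ and*
$$\Delta_n:=\frac{\sqrt n\,k\log p}{\rho m}\to0 .$$
*Then, for every fixed $\zeta>0$, the interval*
$$\hat\beta_j^u\pm\Phi^{-1}(1-\alpha/2)\sqrt{\max\{\hat V,\zeta\tau^2\}/N} \tag{4}$$
*has asymptotic coverage at least $1-\alpha$. Moreover, $V\ge c\sigma^2/\max_a\rho_a$ with probability tending to one.*

*(c) If in addition $\Delta_n\tau^2/V\to0$ in probability, then $\hat V/V\to1$ in probability and*
$$\sqrt{N/\hat V}\,(\hat\beta_j^u-\beta_j^*)\overset d\to N(0,1).$$

**Remarks.**

1. With $m=\lfloor n/4\rfloor$, the condition in (b) is $\min\{s,b_0\}\log p=o(\rho\sqrt n)$. The procedure does not need to know which vector is sparse. Under this condition there is also a choice $m=o(n)$ with $\Delta_n\to0$, for which $N/n\to1$.
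2. Suppose $\rho$, $\sigma$ and $M$ are fixed. The condition in (c) then follows from (b), and one may take $\zeta=0$ in (4). In this regime Theorem 4 of [25] requires $(sb_1+b_0b_1^2)\log p=o(\sqrt n)$, where $b_0$ and $b_1$ bound the sparsity and the $\ell_1$ norm of every row of $\Sigma^{-1}$. We require only $\min\{s,b_0\}\log p=o(\sqrt n)$.

### 3.2 The minimax length

Let $\mathcal P(s,b_0)$ be the class of models with Gaussian design, spectrum of $\Sigma$ in $[1/2,3/2]$, all observation rates equal to $\rho$, noise level $\sigma$, and
$$\|\beta^*\|_2\le M,\qquad\|\beta^*\|_0\le s,\qquad\|\Sigma^{-1}e_j\|_0\le b_0 .$$
Let $\mathcal L^*$ be the infimum of the worst-case expected length, taken over intervals that cover $\beta_j^*$ with probability at least $0.95$ throughout this class.

**Theorem 4.** *Suppose that $p$ exceeds an absolute constant, $6\le k\le p^{1/3}$, and $\tau\sqrt{k\log p/n}\le M$. Suppose also that either (i) $M\le\sigma$, or (ii) $\rho\le1/2$ and $s\ge20\log n$. Then, up to absolute constants,*
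$$\mathcal L^*\asymp\tau\Big(\frac1{\sqrt n}+\frac{k\log p}{\rho n}\Big).$$

**Remarks.**

1. In this range, length of order $\tau/\sqrt n$ is attainable if and only if $k\log p\lesssim\rho\sqrt n$. The cases $b_0=p$ and $s=p$ are both included.
2. The second term equals $(\sigma\rho^{-3/2}+M\rho^{-2})k\log p/n$. It is a sum of $k$ products of two undetectable covariances. A covariance between two covariates is undetectable at scale $\sqrt{\log p/(\rho^2n)}$. A covariance with the response is undetectable at scale $\sigma\sqrt{\log p/(\rho n)}$. Their product gives the exponent $3/2$.
3. The condition $\tau\sqrt{k\log p/n}\le M$ says that the estimation error for a $k$-sparse vector does not exceed the radius of the parameter space. Conditions (i) and (ii) are used only in the lower bound. Some such condition is necessary, since with complete data and sparse $\beta^*$ the optimal length does not grow indefinitely with $M$.

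### 3.3 The cost of a dense precision matrix

Let $\Gamma=\operatorname{Cov}(Z_iy_i-A_i\beta^*)$, and define the oracle variance
$$V^*=\theta^{*\top}\Gamma\theta^* .$$
This is the variance of the leading linear term of the estimator in [25]. When both vectors can be estimated, our estimator has the same variance to first order. Indeed, the proof of Theorem 3 shows that with high probability
$$|\sqrt V-\sqrt{V^*}|\le C\tau\nu(\sqrt s+\sqrt{b_0}). \tag{5}$$
The next result describes how closely $V^*$ can be approached when $\theta^*$ is dense. Let $\kappa_\Gamma$ be the condition number of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. Let $\mathcal C(\kappa)$ be the set of correlation matrices with condition number at most $\kappa$.

**Theorem 5.** *(a) **Upper bound.** Use the Dantzig start for $\hat\beta$ and the zero start for $\hat\theta$. Then Theorem 3 holds with $s$ in place of $k$. If $\nu\le1$, then with probability at least $1-Cp^{-2}$,*
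$$\sqrt V\le\frac{1+\kappa_\Gamma}{2\sqrt{\kappa_\Gamma}}\sqrt{V^*}+C\tau\nu\sqrt{\|\beta^*\|_0}. \tag{6}$$
*In particular, if all rates equal $\rho$, $\Sigma\in\mathcal C(\kappa)$ and $\beta^*=0$, then on this event $V\le\{1+(1-\rho)\kappa/2\}V^*$.*

*(b) **Lower bound.** Fix a common rate $\rho\in(0,1)$, $\kappa\ge25$ and $\sigma,M>0$, and let $n\to\infty$ with $p/n^2\to\infty$. There is a constant $s_0=s_0(\rho,\kappa)$ with the following property. Suppose an interval has asymptotic coverage at least $0.95$, uniformly over Gaussian designs with $\Sigma\in\mathcal C(\kappa)$ and over $s_0$-sparse $\beta^*$ with $\|\beta^*\|_2\le M$. Then for all large $n$ there is a $\Sigma\in\mathcal C(\kappa)$ such that, at $\beta^*=0$ and with probability at least $1/2$, its length is at least*
$$\frac1{40}\sqrt{(1-\rho)\kappa}\,\sqrt{V^*/n}.$$

**Remarks.**

1. Suppose $p\gg n^2$ and $\log p=o(\sqrt n)$, and take $m=o(n)$ with $\Delta_n\to0$. The two parts then identify $\sqrt{(1-\rho)\kappa}$ as the order of the worst-case inflation over the oracle length at $\beta^*=0$, whenever this quantity is large. When it is bounded, so is the inflation.
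2. When $\rho=1$ we have $\Gamma=\sigma^2\Sigma$ and $\kappa_\Gamma=1$, so there is no inflation, in agreement with [16]. For any fixed positive fraction of missing entries, the inflation is unbounded as $\kappa$ grows, and no method avoids it.

## 4 Discussion

Inference with missing covariates does not require an estimable precision matrix. It suffices to solve two population equations in the sup norm and to estimate one of the two solutions in $\ell_1$. Theorems 4 and 5 show that, for sparse regression, dropping precision sparsity leaves the minimax rate unchanged but can enlarge the constant.

Several questions remain. Our lower bound on the length does not cover sparsity near or above $\sqrt p$. It also does not cover strong signals when many rows are complete on the support of $\beta^*$. Theorem 5 determines the inflation only up to absolute constants, and its lower bound is proved only at $\beta^*=0$. Finally, the tuning parameters use $\sigma_x$, $\lambda$, $\sigma$ and $M$. We have not studied data-driven tuning or numerical performance.

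## 5 Proofs

### 5.1 Additional notation and lemmas

For a random variable $U$, write $U\in\mathcal B(K)$ if
$$\mathbb E|U|^r\le r!\,\rho^2(K/\rho^2)^r\qquad\text{for all integers }r\ge2 .$$
By Minkowski's inequality, $\mathcal B(K)+\mathcal B(K')\subseteq\mathcal B(K+K')$. The following four lemmas are proved in the Appendix.

**Lemma 1.** *For fixed $u,v$ and either system, $v^\top A_iu\in\mathcal B(C\|u\|_2\|v\|_2)$ and $v^\top f_i\in\mathcal B(CB\|v\|_2)$.*

**Lemma 2.** *If $U\in\mathcal B(K)$ and $0\le h\le\rho^2/(2K)$, then*
$$\mathbb E\big(e^{h|U|}-1-h|U|\big)\le2h^2K^2/\rho^2. \tag{7}$$
*If $U_1,\dots,U_m$ is an adapted sequence and each $U_t$ belongs to $\mathcal B(K)$ conditionally on the past, then for $x>0$, with probability at least $1-2e^{-x}$,*
$$\Big|\frac1m\sum_t(U_t-\mathbb E_{t-1}U_t)\Big|\le3K\max\Big\{\sqrt{\frac x{\rho^2m}},\frac x{\rho^2m}\Big\}. \tag{8}$$

**Lemma 3.** *Let $\bar A$ be the average of $A_i$ over one fold. With probability at least $1-Cp^{-2}$, for all $w\in\mathbb R^p$,*
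$$|w^\top(\bar A-\Sigma)w|\le C\big(\nu\|w\|_1\|w\|_2+\nu^2\|w\|_1^2\big).$$

The lower bounds use the following experiment. Let $T\sim N(0,\Omega)$ and $W\sim N(0,I_d)$ be jointly Gaussian, with
$$\operatorname{Cov}(T,W)=gv^\top,\qquad\|v\|_2=1,\qquad q:=g^\top\Omega^{-1}g<1 .$$
In each of $n$ independent rows we observe $T_O$ for a random set $O$, and we observe each coordinate of $W$ with probability $\rho$. These choices are independent of each other and of $(T,W)$. Put $q_O=g_O^\top\Omega_{OO}^{-1}g_O\le q$. Let $\bar P$ be the law of the data, averaged over a prior on $v$. Let $P_\circ$ be the law when $T$ and $W$ are independent with the same marginals.

**Lemma 4.** *(a) Suppose $q\le1/2$, and $v$ equals $\ell^{-1/2}$ on a uniformly random set of $\ell$ coordinates and vanishes elsewhere. Then*
$$1+\chi^2(\bar P,P_\circ)\le\exp\Big\{\frac{\ell^2}d\big(e^{2n\rho\,\mathbb Eq_O/\ell}-1\big)\Big\}.$$
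*(b) Suppose $q\le2/3$, $v$ is uniform on $\{\pm d^{-1/2}\}^d$, and $d/n^2\to\infty$. Then $\mathrm{TV}(\bar P,P_\circ)\to0$.*

We also use a standard consequence of coverage. Let $P$ and $P'$ be mixtures of models with $\beta^*_j=x$ and $\beta_j^*=x'$ respectively. If an interval has coverage at least $1-\alpha$ in all these models, then
$$P(\text{length}\ge|x-x'|)\ge1-2\alpha-\mathrm{TV}(P,P'), \tag{9}$$
because the right side is a lower bound on the probability that it contains both points.

### 5.2 Proof of Theorem 1

Condition on the first fold. Let $\xi=\Sigma(u^*-u^0)$, so that $\|\xi\|_2\le2\sigma_x^2B$. By Lemmas 1–3 and a union bound, with probability at least $1-Cp^{-2}$,
$$\|\hat\xi-\xi\|_\infty\le C_1B\nu,\qquad |w^\top(Q-\Sigma)w|\le C_1\big(\nu\|w\|_1\|w\|_2+\nu^2\|w\|_1^2\big)\ \ \text{for all }w. \tag{10}$$
The constant $C_1$ does not depend on $L$. Condition also on a second fold for which (10) holds.

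**Step 1: the line search.** We claim that, for $L$ large and every $w$, the vector $\delta=\delta(w)$ satisfies
$$w^\top(\xi-\Sigma\delta)\le\tfrac32\mu\|w\|_1,\qquad \delta^\top(\xi-\Sigma\delta)\ge\tfrac12\mu\|\delta\|_1. \tag{11}$$
The case $w=0$ is trivial. Since $\delta(w)$ is unchanged by positive rescaling of $w$, assume $\|w\|_2=1$. Take $L\ge4C_1$, so that $\|\hat\xi-\xi\|_\infty\le\mu/4$.

If $\hat\xi^\top w\le\mu\|w\|_1$, then $\delta=0$ and $\xi^\top w\le\frac54\mu\|w\|_1$. Thus (11) holds.

Otherwise,
$$\tfrac34\mu\|w\|_1\le\xi^\top w\le2\sigma_x^2B,$$
and hence $\nu\|w\|_1\le3\sigma_x^2/L$. For $L$ large, (10) now gives
$$|w^\top(Q-\Sigma)w|\le2C_1\nu\|w\|_1\le\lambda/2 .$$
So $w^\top Qw\ge\lambda/2$. The numerator in the definition of $\delta$ is at most $\xi^\top w$, and therefore $\delta=zw$ with $0<z\le4\sigma_x^2B/\lambda$. By the definition of $z$,
$$w^\top(\xi-\Sigma\delta)-\mu\|w\|_1=w^\top(\xi-\hat\xi)+z\,w^\top(Q-\Sigma)w .$$
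The right side has absolute value at most $C_1(1+8\sigma_x^2/\lambda)B\nu\|w\|_1$. This is at most $\frac12\mu\|w\|_1$ for $L$ large, which proves both parts of (11).

**Step 2: proof of (2).** By the second part of (11),
$$\|u^0+\delta-u^*\|_\Sigma^2=\|u^0-u^*\|_\Sigma^2-2\delta^\top\xi+\|\delta\|_\Sigma^2\le\|u^0-u^*\|_\Sigma^2-\|\delta\|_\Sigma^2-\mu\|\delta\|_1 .$$
Hence every $u_t$ satisfies (2). The left side of (2) is convex, so $\hat u$ satisfies it as well. It also follows that $\|u_t\|_2\le(1+2\sigma_x/\sqrt\lambda)B$.

**Step 3: proof of (1).** Let $D_t=f_t-A_tu_t$. The vector $u_t$ is determined by the past, so
$$\mathbb E_{t-1}D_t=\xi-\Sigma\delta(w_t)=\Sigma(u^*-u_t).$$
By Lemma 1 and Step 2, each coordinate of $D_t$ is conditionally in $\mathcal B(K)$ with $K=C_2B$, where $C_2$ does not depend on $L$. Take $L\ge2C_2$. Then $\eta=\rho^2\nu/(LB)\le\rho^2/(2K)$.

Define $\Psi_t=\sum_a\cosh(\eta S_{t,a})$. Every derivative of $\cosh$ at $x$ is bounded in absolute value by $\cosh x$, so
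$$\cosh(x+z)\le\cosh x+z\sinh x+(e^{|z|}-1-|z|)\cosh x .$$
Combine this with (7), the first part of (11), and $\|w_t\|_1\le\Psi_{t-1}$. We obtain
$$\mathbb E_{t-1}\Psi_t\le\Psi_{t-1}\Big(1+\frac32\eta\mu+\frac{2\eta^2K^2}{\rho^2}\Big).$$
Now $m\eta\mu=\log p$, and $2m\eta^2K^2/\rho^2=2(C_2/L)^2\log p\le\frac12\log p$. Since $\Psi_0=p$, it follows that $\mathbb E\Psi_m\le p^3$.

By Markov's inequality, $\Psi_m\le p^6/2$ with probability at least $1-2p^{-3}$. On this event $\eta\|S_m\|_\infty\le6\log p$, that is, $\|S_m\|_\infty\le6m\mu$. Finally,
$$\Sigma(u^*-\hat u)=\frac{S_m}m-\frac1m\sum_t(D_t-\mathbb E_{t-1}D_t).$$
Apply (8) to each coordinate with $x=3\log p$. With probability at least $1-2p^{-2}$, the last average has sup norm at most $9K\nu\le5\mu$. This proves (1).

**Step 4: proof of (3).** By Lemmas 1 and 2, for $L$ large, $u^*$ is feasible for the Dantzig start with probability at least $1-2p^{-2}$. Work on this event and on the event of Lemma 3 for the first fold. Put $h=u^0-u^*$.

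Since $\|u^0\|_1\le\|u^*\|_1$, we have $\|h\|_1\le2\sqrt\ell\|h\|_2$. Also $\|h\|_2\le2B$ and $\|\bar A^{(1)}h\|_\infty\le2\mu$. If $\nu\sqrt\ell\le1$, then $\nu\|h\|_1\le4B$, and Lemma 3 gives
$$\lambda\|h\|_2^2\le2\mu\|h\|_1+C\nu\|h\|_1\big(\|h\|_2+\nu\|h\|_1\big)\le CB\nu\sqrt\ell\,\|h\|_2 .$$
Thus $\|h\|_2\le CB\nu\sqrt\ell$. If $\nu\sqrt\ell>1$, the same bound follows from $\|h\|_2\le2B$. In both cases $\|h\|_1\le CB\nu\ell$.

By (2), $\|\hat u-u^*\|_2\le C\|h\|_2$ and $\|\hat u-u^0\|_1\le\sigma_x^2\|h\|_2^2/\mu\le CB\nu\ell$. This proves (3). ∎

### 5.3 Proof of Theorem 2

Take $j=1$ and $\gamma=\frac14\sqrt{\log p/(\rho^2n)}\le\frac14$. For $a\ge2$, let $\Sigma_a=I+\gamma(e_1e_a^\top+e_ae_1^\top)$. The response is independent noise and can be ignored.

Apply Lemma 4(a) with $T=X_1$, $g=\gamma$, $\ell=1$ and $d=p-1$. The uniform mixture over $a$ has $\chi^2$ divergence at most $\exp\{p^{1/8}/(p-1)\}-1$ from the model $\Sigma=I$. The total variation distance is therefore at most $1/3$ for large $p$.

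Let $E$ be the event $\|\tilde\theta-e_1\|_\infty\le\gamma/4$. Outside $E$, the residual for $\Sigma=I$ exceeds $\gamma/4$. On $E$, for every $a\ge2$,
$$(\Sigma_a\tilde\theta-e_1)_a=\tilde\theta_a+\gamma\tilde\theta_1\ge\gamma/2 .$$
So the failure probabilities under $I$ and under the mixture sum to at least $2/3$. ∎

### 5.4 Proof of Theorem 3

Work on the events of Theorem 1 for both systems. Since $\Sigma\theta^*=e_j$,
$$\mathbb E[\psi_i\mid\mathcal F]-\beta_j^*=-(\hat\theta-\theta^*)^\top\Sigma(\hat\beta-\beta^*).$$
By Hölder's inequality, the absolute value is at most
$$\min\Big\{\|\Sigma(\hat\theta-\theta^*)\|_\infty\|\hat\beta-\beta^*\|_1,\ \ \|\hat\theta-\theta^*\|_1\|\Sigma(\hat\beta-\beta^*)\|_\infty\Big\}\le C\rho\tau\nu^2k. \tag{12}$$
This is the stated bound on the bias. By Lemma 1, $\psi_i-\hat\beta_j\in\mathcal B(C\rho\tau)$ conditionally on $\mathcal F$. Hence $V\le C\tau^2$, and the conditional fourth central moment $m_4$ of $\psi_i$ is at most $C\tau^4/\rho^2$. This proves (a).

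We next prove (c). Note that $1/(\rho\sqrt n)\le\Delta_n$ and $\nu\le\Delta_n$. Using $V\le C\tau^2$ and $N\ge n/4$,
$$\sqrt{\frac NV}\,\big|\mathbb E[\psi_i\mid\mathcal F]-\beta^*_j\big|\le C\frac{\Delta_n\tau^2}V,\qquad\frac{m_4}{NV^2}\le C\Big(\frac{\Delta_n\tau^2}V\Big)^2 .$$
Given $\mathcal F$, the $\psi_i$ are i.i.d. Lyapunov's theorem gives the normal limit with $V$ in place of $\hat V$. Chebyshev's inequality gives $\hat V/V\to1$, and (c) follows.

For (b), split according to the value of $V$. Where $V\ge\sqrt{\Delta_n}\,\tau^2$, the preceding conditional argument gives coverage at least $1-\alpha-o(1)$. Where $V<\sqrt{\Delta_n}\,\tau^2$, part (a) and Chebyshev's inequality show that the error is $o_{\mathbb P}(\tau/\sqrt N)$. In that case (4) covers with conditional probability tending to one.

For the lower bound on $V$, (1) gives $(\Sigma\hat\theta)_j\ge1/2$ once $\nu$ is small, so $\|\hat\theta\|_2\ge1/(2\sigma_x^2)$. The contribution of $\varepsilon_i$ to the variance then yields
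$$V\ge\sigma^2\Big\{\hat\theta^\top\Sigma\hat\theta+\sum_a(\rho_a^{-1}-1)\Sigma_{aa}\hat\theta_a^2\Big\}\ge\frac{\sigma^2\lambda\|\hat\theta\|_2^2}{\max_a\rho_a}.$$

Finally, write
$$\psi_i-\hat\beta_j=\hat\theta^\top(Z_iy_i-A_i\beta^*)-\hat\theta^\top A_i(\hat\beta-\beta^*).$$
Lemma 1 and the triangle inequality for standard deviations give
$$\big|\sqrt V-\|\hat\theta\|_\Gamma\big|\le C\|\hat\beta-\beta^*\|_2/\rho,\qquad\|\hat\theta-\theta^*\|_\Gamma\le C\tau\|\hat\theta-\theta^*\|_2. \tag{13}$$
Together with (3), these prove (5). ∎

### 5.5 Proof of Theorem 4

**Upper bound.** Since $\tau\ge M/\rho$, the hypotheses imply $k\log p\le\rho^2n$. Thus $\nu\le1$ for $m=\lfloor n/4\rfloor$. By Theorem 3(a) and Chebyshev's inequality, the interval
$$\hat\beta_j^u\pm C\tau\Big(\frac1{\sqrt n}+\frac{k\log p}{\rho n}\Big)$$
has coverage at least $0.95$ when $C$ and $p$ are large.

**Lower bound when $M\le\sigma$.** Take $j=1$, $B=M+\sigma\sqrt\rho$ and $c_0=1/200$. Apart from $6\le k\le p^{1/3}$, we use only the following consequences of the hypotheses:
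$$k\log p\le\rho^2n,\qquad B\sqrt{k\log p/(\rho^2n)}\le2M. \tag{14}$$

We first record a bound used in both constructions. Suppose $X_2$ has variance one and $x=\operatorname{Cov}(X_2,y/\sigma)$ satisfies $|x|\le1$. Let $z=\operatorname{Var}(y/\sigma)$. The independent noise ensures $z-x^2\ge1$. The inverse covariance matrix of $(X_2,y/\sigma)$ therefore has trace $(1+z)/(z-x^2)\le3$, and
$$\operatorname{Cov}\big((X_2,y/\sigma)\big)\succeq I/3. \tag{15}$$

*The parametric term.* This construction is a variant of the pair used in [25]. Put $\gamma^2=c_0/(\rho^2n)$ and
$$\Sigma=I+\gamma(e_1e_2^\top+e_2e_1^\top),\qquad\beta^*=be_1-\tfrac M2e_2,\qquad b=\gamma(\sigma\sqrt\rho+M/2).$$
By (14), $b\le2\sqrt{c_0}M$, and the model lies in $\mathcal P(s,b_0)$. We have $\operatorname{Cov}(X_1,y)=\gamma\sigma\sqrt\rho$ and $|\operatorname{Cov}(X_2,y)|=|\gamma b-M/2|\le\sigma$.

Apply Lemma 4(a) with $T=(X_2,y/\sigma)$, $W=X_1$, $\ell=d=1$ and $g=\gamma(1,\sqrt\rho)$. By (15), $q\le6\gamma^2\le1/2$ and $\mathbb Eq_O\le6\rho\gamma^2$. Therefore
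$$\chi^2\le\exp(e^{12c_0}-1)-1<1/4,$$
and the total variation distance to $P_\circ$ is at most $1/4$.

Changing the sign of $X_1$ preserves both $P_\circ$ and the class, and it changes $\beta_1^*$ to $-b$. The two models are thus within total variation distance $1/2$. By (9),
$$\mathcal L^*\ge0.4\cdot2b\ge0.4\gamma B=0.4\sqrt{c_0}\,\tau/\sqrt n .$$

*The sparsity term.* Let
$$\ell=\lfloor k/2\rfloor-2\ge k/7,\qquad d=\lceil p/2\rceil-2,\qquad\gamma^2=\frac{c_0\ell\log p}{\rho^2n}\le c_0 .$$
Draw $v$ as in Lemma 4(a) on the coordinates $3,\dots,d+2$, and let $W$ denote these covariates. Define
$$\Sigma_v=I+\gamma\big\{(e_1+e_2)v^\top+v(e_1+e_2)^\top\big\},$$
$$\beta_v=-\gamma be_1-\tfrac M2e_2+bv,\qquad b=\frac{\gamma(\sigma\sqrt\rho+M/2)}{1-\gamma^2}.$$

The eigenvalues of $\Sigma_v$ are $1$ and $1\pm\sqrt2\gamma$. Both $\Sigma_v$ and its inverse agree with the identity outside a block of size $\ell+2\le k/2$, and $\beta_v$ is supported in that block. By (14), $b\le4\sqrt{c_0}M$, so $\|\beta_v\|_2\le M$. All these models therefore lie in the class.

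Computing $\Sigma_v\beta_v$ gives
$$\operatorname{Cov}(X_1,y)=0,\qquad\operatorname{Cov}(X_2,y)=\gamma b-M/2,\qquad\operatorname{Cov}(W,y)=\gamma\sigma\sqrt\rho\,v .$$
Let $T=(X_1,X_2,y/\sigma)$. Its covariance $\Omega$ does not depend on $v$, and $X_1$ is independent of its other two coordinates. By (15), $\Omega\succeq I/3$. Moreover $\operatorname{Cov}(T,W)=gv^\top$ with $g=\gamma(1,1,\sqrt\rho)$.

Consequently $q\le9\gamma^2\le1/2$ and $\mathbb Eq_O\le9\rho\gamma^2$. Lemma 4(a) gives
$$1+\chi^2(\bar P,P_\circ)\le\exp\{\ell^2p^{18c_0}/d\}.$$
The right side tends to one as $p\to\infty$, because $\ell\le p^{1/3}$ and $18c_0<1/3$.

Again $P_\circ$ is invariant under a change of sign of $X_1$. For large $p$ we obtain two mixtures within total variation distance $1/2$, with $\beta_1^*=-\gamma b$ and $\beta_1^*=\gamma b$. By (9),
$$\mathcal L^*\ge0.4\gamma^2B\ge\frac{0.4c_0}7\,\tau\,\frac{k\log p}{\rho n}.$$

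**Lower bound under (ii) when $M>\sigma$.** Apply the two constructions with radius $M'=M/4$ and noise level $\sigma'=M/4$. Their scale $B'=M'(1+\sqrt\rho)$ satisfies $B/8\le B'\le2M'$, so (14) holds for these parameters.

The constructions use at most $s/2$ nonzero coefficients. They leave at least $\lfloor p/2\rfloor$ independent standard normal covariates unused. Give $h=\lfloor s/2\rfloor$ of these the coefficient $M/(2\sqrt h)$, and replace the noise level by $\sigma$. The enlarged models lie in $\mathcal P(s,b_0)$.

By Hoeffding's inequality, with probability at least $1-ne^{-h/8}=1-o(1)$, every row misses at least $h/4$ of the added covariates. Consider a row that misses $h'\ge h/4$ of them. Add the contribution of the observed added covariates to its original response, together with independent Gaussian noise of variance
$$\sigma^2+\frac{h'M^2}{4h}-\frac{M^2}{16}\ge0 .$$
This transformation is the same for all hypotheses. Given the missingness pattern, it produces exactly a row of the enlarged model. So enlargement increases the total variation distances by at most $o(1)$, and it does not change the values of $\beta_1^*$. Applying (9) completes the proof. ∎

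### 5.6 Proof of Theorem 5

**Part (a).** The first term in (12) uses only (1) for $\hat\theta$. The proof of Theorem 3 therefore applies with $s$ in place of $k$.

With $u^0=0$, inequality (2) implies $\|\hat\theta\|_\Sigma^2\le\hat\theta^\top\Sigma\theta^*$. Put $x=\Sigma^{1/2}\hat\theta$, $z=\Sigma^{1/2}\theta^*$ and $G=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\succeq\sigma^2I$. By the Cauchy–Schwarz inequality,
$$\|x\|_2^4\le(x^\top z)^2\le(x^\top G^{-1}x)(z^\top Gz).$$
The Kantorovich inequality [15] states that
$$(x^\top Gx)(x^\top G^{-1}x)\le\frac{(1+\kappa_\Gamma)^2}{4\kappa_\Gamma}\|x\|_2^4 .$$
Combining the two gives $\|\hat\theta\|_\Gamma^2\le\frac{(1+\kappa_\Gamma)^2}{4\kappa_\Gamma}V^*$. Now (6) follows from (13) and (3).

In the special case, $\Gamma=\sigma^2\{\Sigma+(\rho^{-1}-1)I\}$ and $\lambda_{\min}(\Sigma)\ge1/\kappa$. Thus
$$\kappa_\Gamma=\frac{\rho+(1-\rho)/\lambda_{\min}(\Sigma)}{\rho+(1-\rho)/\lambda_{\max}(\Sigma)}\le\min\Big\{\kappa,\ 1+\frac{(1-\rho)\kappa}\rho\Big\}\le1+2(1-\rho)\kappa .$$
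It remains to note that $(1+\kappa_\Gamma)^2/(4\kappa_\Gamma)\le1+(\kappa_\Gamma-1)/4$.

**Part (b).** The construction makes $X_1$ correlated with a group of covariates through a dense factor. An oracle adjusts for the factor directly. The factor cannot be learned from the data, so a valid interval must adjust for the group, which is costly when entries are missing.

*The design.* Take $j=1$ and $\omega=25/\kappa\le1$. Fix $h\ge2$ such that
$$3\rho^h\le\frac{\omega\rho}{2(1-\rho)},$$
and let $s_0=h+1$ and $d=p-h-1$. Let $u=h^{-1/2}(1,\dots,1)\in\mathbb R^h$. Take independent variables
$$W\sim N(0,I_d),\qquad G_1,G_2\sim N(0,1),\qquad G_0\sim N(0,I_h-uu^\top).$$
For $v\in\{\pm d^{-1/2}\}^d$, define
$$U=v^\top W,\qquad X_1=\frac{U+G_1}{\sqrt2},\qquad H=\frac{U+G_2}{\sqrt2},\qquad Y=a_0(G_0+\sqrt\omega Hu),$$
where $a_0^2=\{1-(1-\omega)/h\}^{-1}\in[1,2]$. The covariate vector is $(X_1,Y,W)$, and its covariance $\Sigma_v$ has unit diagonal.

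The covariance of $(X_1,H,U)$ has eigenvalues $1/2$ and $(5\pm\sqrt{17})/4$. Also $u^\top Y=a_0\sqrt\omega H$, and the remaining orthogonal directions have eigenvalues $a_0^2$ or $1$. So the spectrum of $\Sigma_v$ lies in $[\omega/5,5]$, and $\Sigma_v\in\mathcal C(\kappa)$.

The residual of $X_1$ given the other covariates is $X_1-U/\sqrt2$, which has variance $1/2$. Hence $\theta^*=(2,0,-\sqrt2v)$. At $\beta^*=0$,
$$V^*=\sigma^2\Big(2+6\frac{1-\rho}\rho\Big)\le\frac{6\sigma^2}\rho. \tag{16}$$

*The hypotheses.* Let $F=X_1-2H$. This is a linear function of $(X_1,Y)$ whose coefficients do not depend on $v$. It has variance $3$ and is independent of $X_1$. We compare
$$y=\varepsilon\qquad\text{and}\qquad y=tF+\varepsilon,\qquad\text{where }t^2=\frac{\sigma^2(1-\rho)}{10\,\omega\rho n}.$$
The second regression vector is $s_0$-sparse and has first coordinate $t$. Its norm is at most $M$ for large $n$.

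Average both models over uniform $v$. With $T=(X_1,Y,y)$, both have
$$q=\operatorname{Var}\,\mathbb E[U\mid X_1,H]=2/3 .$$
By Lemma 4(b), each mixture is within $o(1)$ of the corresponding law in which $W$ is independent of $T$. It therefore suffices to compare the observed parts of $(X_1,Y,y)$. We may also reveal $X_1$ in every row, since this can only increase the distance.

*The divergence.* Let $O$ be the set of observed coordinates of $Y$, and let $F_O=\mathbb E[F\mid X_1,Y_O]$. Since $H=(X_1-F)/2$, observing $Y_O$ given $X_1$ is equivalent to observing
$$(G_0)_O-\tfrac12\sqrt\omega Fu_O .$$
If $|O|<h$, then $u_O^\top(I-u_Ou_O^\top)^{-1}u_O=|O|/(h-|O|)$. Gaussian conditioning then gives
$$\mathbb E[F_O^2\mid O]=\frac{9J}{1+3J}\le9J,\qquad J=\frac\omega4\cdot\frac{|O|}{h-|O|}.$$
Since $|O|\sim\mathrm{Binomial}(h,\rho)$,
$$\mathbb E\Big[\frac{|O|}{h-|O|};\,|O|<h\Big]\le2\,\mathbb E\frac{|O|}{h-|O|+1}=2\sum_{i=1}^h\binom h{i-1}\rho^i(1-\rho)^{h-i}\le\frac{2\rho}{1-\rho}.$$
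The event $|O|=h$ contributes $3\rho^h$ to $\mathbb EF_O^2$. By the choice of $h$, we get $\mathbb EF_O^2\le5\omega\rho/(1-\rho)$.

The covariates have the same law under both hypotheses. Given the observed covariates, $y$ is $N(0,\sigma^2)$ under the first and $N(tF_O,\sigma^2+t^2v_O)$ under the second, where $0\le v_O\le3$. Using $z-\log(1+z)\le z^2/2$, the Kullback–Leibler divergence of the second hypothesis from the first, over $n$ rows, is at most
$$\frac{nt^2\,\mathbb EF_O^2}{2\sigma^2}+\frac{9nt^4}{4\sigma^4}\le\frac14+o(1).$$

By Pinsker's inequality, the two mixtures are within total variation distance $8^{-1/2}+o(1)$. By (9), for large $n$ and some $v$, the interval has length at least $t$ with probability at least $1/2$ under $(\beta^*,\Sigma)=(0,\Sigma_v)$. Finally, (16) gives $t^2\ge(1-\rho)\kappa V^*/(1500n)$. ∎

## References

1. P. C. Bellec and C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 2022.
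2. A. Belloni, V. Chernozhukov and A. Kaul. Confidence bands for coefficients in high dimensional linear models with error-in-variables. arXiv:1703.00469.
3. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
4. J. Bradic, V. Chernozhukov, W. Newey and Y. Zhu. Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.
5. J. Bradic, J. Fan and Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.*, 2022.
6. E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, 2007.
7. T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 2017.
8. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
9. K. A. Chandrasekher, A. El Alaoui and A. Montanari. Imputation for high-dimensional linear regression. arXiv:2001.09180.
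10. Y. Deshpande, A. Javanmard and M. Mehrabi. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.
11. Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
12. V. Gupta, C. Jung, G. Noarov, M. Pai and A. Roth. Online multivalid learning: means, moments, and prediction intervals. *ITCS*, 2022.
13. Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
14. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
15. R. Horn and C. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
16. A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 2014.
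17. A. Javanmard and A. Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.*, 2018.
18. M. Kim, A. Ghorbani and J. Zou. Multiaccuracy: black-box post-processing for fairness in classification. *AIES*, 2019.
19. P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.
20. Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 2015.
21. B. M. Risebrow and T. B. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
22. M. Rosenbaum and A. Tsybakov. Sparse recovery under matrix uncertainty. *Ann. Statist.*, 2010.
23. J. Spencer. Balancing games. *J. Combin. Theory Ser. B*, 1977.
24. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
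25. Y. Wang, J. Wang, S. Balakrishnan and A. Singh. Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. arXiv:1702.02686.
26. F. Xue, R. Ma and H. Li. Statistical inference for high-dimensional linear regression with blockwise missing data. arXiv:2106.03344.

## Appendix: Proofs of technical lemmas

The decoupling and net arguments below are standard; see [24].

### A.1 Proof of Lemma 1

Assume $\|u\|_2=\|v\|_2=1$ and drop the row index. By (A2) and the Cauchy–Schwarz inequality, for fixed vectors $x,z$,
$$\mathbb E|x^\top X|^r|z^\top X|^r\le C^rr!\,\|x\|_2^r\|z\|_2^r .$$
Let $\tilde u_a=R_au_a/\rho_a$, and define $\tilde v$ similarly. Then $\|\tilde u\|_2\le1/\rho$ and $\mathbb E\|\tilde u\|_2^2\le1/\rho$. Hence $\mathbb E\|\tilde u\|_2^r\le\rho^{1-r}$ for $r\ge2$.

For a uniformly random subset $I$ of the coordinates,
$$\sum_{a\ne a'}v_au_{a'}Z_aZ_{a'}=4\,\mathbb E_I\big[(\tilde v_I^\top X_I)(\tilde u_{I^c}^\top X_{I^c})\big].$$
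For fixed $I$, the vectors $\tilde v_I$ and $\tilde u_{I^c}$ are independent. By Jensen's inequality, the $r$th absolute moment of this sum is at most $C^rr!\rho^{2-2r}$.

The diagonal part of $v^\top Au$ is $\sum_av_au_aR_aX_a^2/\rho_a$. Since $\sum_a|v_au_a|\le1$, Minkowski's inequality bounds its $r$th absolute moment by $C^rr!\rho^{1-r}$. This proves the first claim.

The response is sub-Gaussian with parameter at most $\sigma_xM+\sigma$, and it is independent of $R$. Therefore
$$\mathbb E|v^\top Zy|^r\le C^rr!(M+\sigma)^r\rho^{1-r}\le C^rr!\{\sqrt\rho(M+\sigma)\}^r\rho^{2-2r},$$
where the last step uses $r\ge2$. Since $\sqrt\rho(M+\sigma)\le B$, the second claim follows for the regression system. For the precision system, $v^\top f_i$ is a constant of absolute value at most $1=\lambda B$. ∎

### A.2 Proof of Lemma 2

The left side of (7) is at most $\rho^2\sum_{r\ge2}(hK/\rho^2)^r\le2h^2K^2/\rho^2$. Using $\log x\le x-1$, we deduce
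$$\log\mathbb E_{t-1}e^{\pm h(U_t-\mathbb E_{t-1}U_t)}\le2h^2K^2/\rho^2 .$$
By Markov's inequality, the left side of (8) is at most $x/(mh)+2hK^2/\rho^2$ with probability at least $1-2e^{-x}$. Take
$$h=\frac{\rho^2}{2K}\min\Big\{1,\sqrt{\frac x{\rho^2m}}\Big\}.\qquad∎$$

### A.3 Proof of Lemma 3

Let $E=\bar A-\Sigma$. For each support of size $\ell$, take a $1/4$-net of its unit sphere with at most $9^\ell$ points. There are at most $(9p)^{2\ell}\le p^{6\ell}$ pairs of net points.

Apply Lemmas 1 and 2 with $x=9\ell\log p$, and take a union bound over the pairs and over $\ell$. Passing from the nets to the spheres costs a factor of two. With probability at least $1-Cp^{-2}$,
$$|v^\top Eu|\le C(\nu\sqrt\ell+\nu^2\ell)$$
for all $\ell\le p$ and all $\ell$-sparse unit vectors $u,v$.

Given $w\ne0$, take $\ell=\lceil\|w\|_1^2/\|w\|_2^2\rceil\le p$. Split $w$ into blocks $w^{(1)},w^{(2)},\dots$ of $\ell$ coordinates, in decreasing order of magnitude. Then
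$$\sum_i\|w^{(i)}\|_2\le\|w\|_2+\|w\|_1/\sqrt\ell\le2\|w\|_2 .$$
So $|w^\top Ew|\le4C(\nu\sqrt\ell+\nu^2\ell)\|w\|_2^2$. The claim follows from $\ell\le2\|w\|_1^2/\|w\|_2^2$. ∎

### A.4 Proof of Lemma 4

Consider one row, and condition on its missingness pattern. Let $S$ be the set of observed coordinates of $W$, and let $\tilde g=\Omega_{OO}^{-1/2}g_O$. After whitening $T_O$, the observed vector has covariance $I$ under $P_\circ$. Under the model indexed by $v$ it has covariance $I+E_v$, where
$$E_v=\begin{pmatrix}0&\tilde gv_S^\top\\ v_S\tilde g^\top&0\end{pmatrix},\qquad\|E_v\|_{\mathrm{op}}\le\sqrt q<1 .$$
Let $\Lambda_v$ be the corresponding likelihood ratio. Since $(I+E_v)^{-1}\succ I/2$, the following Gaussian integral converges:
$$\mathbb E_\circ\Lambda_v\Lambda_{v'}=\det(I-E_vE_{v'})^{-1/2}=\big(1-q_O\,v_S^\top v'_S\big)^{-1}.$$
The last equality holds because $E_vE_{v'}$ is block diagonal, with two blocks of rank at most one, each of trace $q_Ov_S^\top v_S'$. For independent draws $v,v'$ from the prior, it follows that
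$$1+\chi^2(\bar P,P_\circ)=\mathbb E_{v,v'}\Big[\mathbb E_{O,S}\big(1-q_O\,v_S^\top v_S'\big)^{-1}\Big]^n .$$

*(a)* Let $J$ be the size of the intersection of the two supports. Since $(1-z)^{-1}\le1+2z$ on $[0,1/2]$, the inner expectation is at most $1+2\rho\,\mathbb Eq_O\,J/\ell$.

The variable $J$ is hypergeometric. By [14, Theorem 4], its moment generating function is at most that of $\mathrm{Binomial}(\ell,\ell/d)$. Hence $\mathbb Ee^{zJ}\le\exp\{(\ell^2/d)(e^z-1)\}$. Taking $z=2n\rho\,\mathbb Eq_O/\ell$ proves the claim.

*(b)* Revealing the missing entries can only increase the distance, so assume that nothing is missing. Put $x=v^\top v'$, which is an average of $d$ independent signs. For $q\le2/3$ and $|x|\le1$, we have $(1-qx)^{-n}\le e^{2n|x|}$.

Since $d/n^2\to\infty$, we have $n|x|\to0$ in probability, and $\mathbb Ee^{4n|x|}\le2e^{8n^2/d}$ is bounded. By uniform integrability, $\mathbb Ee^{2n|x|}\to1$. Thus the $\chi^2$ divergence tends to zero, and so does the total variation distance. ∎
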